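# A Comparison Principle for Continuous Time Nonzero-sum Dynkin Games and Generic Uniqueness of Game Option Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** *The utility-based prices of a game option come from an equilibrium of a nonzero-sum Dynkin game, and different Nash equilibria give different prices. We show that subgame perfection generically removes this ambiguity. The horizon is finite, the filtration is general, the payoffs are bounded and uniformly continuous in conditional mean, and the cancellation penalty is bounded away from zero. Fix such an option and two families of smooth concave utilities, strictly ordered by risk aversion. A pure subgame perfect equilibrium always exists. Outside countably many curves in the plane of risk aversions, all subgame perfect equilibria, pure or mixed, give the same initial prices, and the Bermudan prices converge to them. The same holds in pure strategies for exponential utility with hedging, when the filtration is continuous and there are no random endowments. The main tool is a comparison principle for nonzero-sum Dynkin games.*

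**AMS Classification subjects:** 91A15; 91A55; 60G40; 91G20.

**Keywords:** Dynkin game; Subgame perfect equilibrium; Comparison principle; Uniqueness; Game option; Indifference price.

## 1. Introduction

In a Dynkin game two players choose stopping times, and the earlier time ends the game. Player $i$ receives $X^i$ if he ends it and $Y^i$ if his opponent does. Hamadène and Zhang [9] proved that a Nash equilibrium exists for very general processes with $X^i\le Y^i$.

Their application concerns Kifer's game options [13], which the buyer may exercise and the seller may cancel at a penalty. Following Kühn [14], they let both agents maximize expected utility, and they take the certainty equivalents of an equilibrium as the seller's and buyer's prices. Kentia and Kühn [12] extended the existence theorem to exponential agents who hedge in an incomplete market.

These theorems do not determine a price, because equilibria are not unique; see [12, Example 4.3]. In Example 5.4 below, the algorithm of [9] returns the exercise value or the cancellation value, according to which agent is called player 1. We therefore ask whether the price becomes unique once threats must be credible, and whether backward induction on a fine grid computes it.

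The uniqueness results that we know in continuous time need special dynamics. In deterministic wars of attrition, a deadline typically selects one subgame perfect outcome [2, 10]. For linear diffusions, [5] gives conditions for uniqueness among threshold equilibria. The closest stochastic result is due to Gieczewski [8], who obtains a unique equilibrium when a one-dimensional state shifts the costs of fighting from one player to the other. The works [1, 3, 7], which assume that the $Y^i$ are supermartingales, and [4, 6], on mixed Markov equilibria for linear diffusions, concern existence.

We answer both questions without Markov assumptions. We assume that the payoffs are bounded and uniformly continuous in conditional mean, and that the penalty is bounded below by a positive constant. Let $\gamma_1$ and $\gamma_2$ index the risk aversions of the seller and the buyer, in strictly ordered families of smooth concave utilities. Theorem 5.1 states the following.

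* A pure subgame perfect equilibrium exists.
* If $\gamma_1$ strictly increases and $\gamma_2$ strictly decreases, neither price falls, *whichever* subgame perfect equilibria are played before and after the change.
* At any given date, for $(\gamma_1,\gamma_2)$ outside countably many curves, all subgame perfect equilibria give the same prices. Approximate and Bermudan equilibrium prices converge to them.

The theorem covers the model of [9], with mixed strategies allowed. It also covers the hedging model of [12], with pure strategies and without random endowments. The same method gives generic uniqueness for a class of games with supermartingale $Y^i$ (Theorem 4.5).

Our assumptions are stronger than those of [9]. Examples show that generic uniqueness fails if one drops subgame perfection, the lower bound on the penalty, or the uniform continuity, and that exceptional curves do occur. Uniqueness always refers to payoffs or prices, not to strategies.

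Section 2 sets up the game and states the two general theorems. Section 3 constructs an equilibrium. Section 4 proves the comparison principle and derives uniqueness from it. Section 5 treats game options.

## 2. Formulation of the problem

Let $(\Omega,\mathcal F,(\mathcal F_t)_{t\le T},P)$ satisfy the usual conditions, with $T<\infty$. We write $\mathcal T_\theta$ for the stopping times with values in $[\theta,T]$, and $E_\theta$, $P_\theta$ for conditioning on $\mathcal F_\theta$. Throughout, $\{i,j\}=\{k,l\}=\{1,2\}$.

One fixed player has priority at ties. Given times $t_1,t_2$, we say that *player $i$ stops* if $t_i<t_j$, or if $t_i=t_j<T$ and $i$ has priority. His reward is
$$
R^i(t_1,t_2)=X^i_{t_i}1_{\{i\text{ stops}\}}+Y^i_{t_j}1_{\{j\text{ stops}\}}+\xi^i1_{\{t_1=t_2=T\}} .
$$
We write $R^i(t_i;t_j)$ when his own time is listed first. The standing assumptions are these.

**A1.** $X^i,Y^i$ are adapted, right continuous with left limits (RCLL), and bounded by a constant $M$. The variable $\xi^i$ is $\mathcal F_T$-measurable and $X^i_T\le\xi^i\le Y^i_T$.

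**A2.** $Y^i-X^i\ge\delta$ for a constant $\delta>0$.

**A3.** There is a nondecreasing function $m$ with $m(0+)=0$ such that, for $Z\in\{X^1,X^2,Y^1,Y^2\}$,
$$
E_\theta|Z_\sigma-Z_\theta|\le m(h)\qquad\text{whenever }\theta\in\mathcal T_0,\ \sigma\in\mathcal T_\theta,\ \sigma\le\theta+h. \tag{2.1}
$$

Condition (2.1) holds for bounded Lipschitz functions of time and of a Lévy process, or of an Itô process with bounded coefficients. In particular it holds for the discounted Black–Scholes put payoff.

Our strategies are a jointly measurable version of the time consistent mixed strategies of Riedel and Steg [19]. Let $\ell$ be Lebesgue measure on $[0,1]$.

**Definition 2.1.** A *strategy* is a measurable map $(s,r,\omega)\mapsto\tau^s(r,\omega)\in[s,T]$ on $[0,T]\times[0,1]\times\Omega$ with two properties.

1. $\tau^\theta(r)$ is a stopping time for all $\theta\in\mathcal T_0$ and all $r$.
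2. Almost surely, for all $s\le t$ and all Borel sets $I\subset[t,T]$,
$$
\ell(\tau^s\in I)=\ell(\tau^s\ge t)\,\ell(\tau^t\in I). \tag{2.2}
$$

The strategy is *pure* if it does not depend on $r$.

Thus $\tau^s$ is the plan used if the game is alive at $s$, and $r$ is a private randomization device. Different strategies use independent devices, and $E_\theta$ and $P_\theta$ include integration over them.

For a profile $\pi=(\tau_1,\tau_2)$, let $J^i(\pi)$ be the optional projection of
$$
\Pi^i_s=\iint R^i(\tau^s_1(r_1),\tau^s_2(r_2))\,dr_1dr_2 .
$$
Then $J^i_\theta(\pi)=E_\theta R^i(\tau_1^\theta,\tau_2^\theta)$ for every $\theta\in\mathcal T_0$.

**Definition 2.2.** Let $\varepsilon\ge0$. Player $i$ plays an *$\varepsilon$-best reply* in $\pi$ if
$$
E_\theta R^i(\sigma;\tau_j^\theta)\le J^i_\theta(\pi)+\varepsilon\qquad\text{for all }\theta\in\mathcal T_0,\ \sigma\in\mathcal T_\theta. \tag{2.3}
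$$
If both players do, $\pi$ is an *$\varepsilon$-SPE*. A $0$-SPE is a *subgame perfect equilibrium* (SPE).

By Fubini's theorem, (2.3) extends to randomized $\sigma$. For existence we add one condition. It says that a delay acceptable to both players is never better for one of them than the other's immediate concession.

**A4.** For all $\theta\in\mathcal T_0$ and $\sigma_1,\sigma_2\in\mathcal T_\theta$, on the event where $E_\theta R^i(\sigma_1,\sigma_2)\ge X^i_\theta$ for both $i$, we have $E_\theta R^i(\sigma_1,\sigma_2)\le Y^i_\theta$ for both $i$.

This holds for zero-sum games and when the $Y^i$ are supermartingales. It also holds for game options between risk averse agents, as we shall see.

**Theorem 2.3.** *Under A1–A4 there is an SPE in pure strategies.*

The comparison principle concerns profiles in which one player is rational and the other concedes too readily.

**Definition 2.4.** Let $K\ge1$ and $\varepsilon\ge0$. A profile $\pi$ is *$(K,\varepsilon)$-favourable to player $k$* if $k$ plays an $\varepsilon$-best reply and, for all $\theta\in\mathcal T_0$,
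$$
P_\theta(\tau_1^\theta=\tau_2^\theta<T)\le\varepsilon, \tag{2.4}
$$
$$
J^l_\theta(\pi)\le Y^l_\theta+\varepsilon, \tag{2.5}
$$
$$
Y^k_\theta-J^k_\theta(\pi)\le K\big(J^l_\theta(\pi)-X^l_\theta\big)^++\varepsilon. \tag{2.6}
$$

By (2.6), whenever $l$ gains little from continuing, $k$ already obtains nearly what $l$'s concession would give him. Such profiles play the role of strict sub- and supersolutions.

**Theorem 2.5 (Comparison principle).** *Assume A1–A3. For $k=1,2$, let $\pi^k$ be $(K,\varepsilon)$-favourable to player $k$. Then, for all $\theta\in\mathcal T_0$,*
$$
J^1_\theta(\pi^2)\le J^1_\theta(\pi^1)+C\varepsilon,\qquad J^2_\theta(\pi^1)\le J^2_\theta(\pi^2)+C\varepsilon,
$$
*where $C$ depends only on $K,M,\delta,m$ and $T$.*

Finally, take a finite grid containing $0$ and $T$. A *Bermudan SPE* is a profile of grid-valued strategies that satisfies (2.3), with $\varepsilon=0$, for both players and all grid-valued $\theta,\sigma$.

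**Lemma 2.6.** *Under A1–A3, every grid has a pure Bermudan SPE. If the mesh is $h$, every Bermudan SPE is an $m(h)$-SPE.*

*Proof.* Use backward induction. At a grid date $t<T$, let $w^i$ be the conditional expectation of player $i$'s value at the next date. If $X^1_t>w^1$, only player 1 stops. Otherwise player 2 stops if $X^2_t>w^2$, and nobody stops if not. Since $X^i\le Y^i$, this is an equilibrium at each stage.

Now let $\sigma^+$ denote the first grid date not before $\sigma$. Against a grid-valued $\tau_j$,
$$
R^i(\sigma;\tau_j)\le R^i(\sigma^+;\tau_j)+|X^i_{\sigma^+}-X^i_\sigma| .
$$
By (2.2), the plans at $\theta$ and $\theta^+$ have the same law given $\omega$. The second claim follows from the equilibrium property at $\theta^+$ and A3. ∎

## 3. Construction of a subgame perfect equilibrium

We assume A1–A3 in this section. As in [1, 3, 7], we look for a fixed point of a monotone map. Without the supermartingale assumption, best replies are not monotone. We restore monotonicity by replacing each Snell envelope with the value of a zero-sum game with obstacles $X^i$ and $Y^i$. Condition A4 will show that the upper obstacle has no effect at the fixed point. Auxiliary zero-sum games are also used by Laraki and Solan [15].

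The first lemma is a version of the classical theory [16]. We include a proof by penalization (cf. [20]), because we will reuse it for indifference values. Fix a player and omit his index.

**Lemma 3.1.** *For $\tau\in\mathcal T_0$ there is an adapted RCLL process $W=W^\tau$ on $[0,\tau]$ with $X\le W\le Y$ and $W_\tau=Y_\tau1_{\{\tau<T\}}+\xi1_{\{\tau=T\}}$ such that, for stopping times $\theta\le\sigma\le\tau$:*

*(i) if $W>X$ on $(\theta,\sigma)$, then $W_\theta\le E_\theta W_\sigma$;*

*(ii) if $W<Y$ on $(\theta,\sigma)$, then $W_\theta\ge E_\theta W_\sigma$.*

*Moreover, for $\theta,\tau,\tau'\in\mathcal T_0$:*

*(iii) if $\theta\le\tau\le\tau'$ on an event $F\in\mathcal F_\theta$, then $W^{\tau'}\le W^\tau$ on $[\theta,\tau]$, a.s. on $F$.*

*Proof.* Let $f^n(t,w)=n(X_t-w)^+-n(w-Y_t)^+$. Picard iteration in the supremum norm gives a bounded RCLL process $W^n$ with the required terminal value and
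$$
W^n_\theta=E_\theta\Big[W^n_\sigma+\int_\theta^\sigma f^n(t,W^n_t)\,dt\Big].
$$
It is a submartingale while $W^n\ge X$ and a supermartingale while $W^n\le Y$. Stopping when it first falls to $M$ or below, or first rises to $-M$ or above, shows that $|W^n|\le M$.

Put $h=n^{-1/2}$, $\eta=2Mh$ and
$$
\sigma=\inf\{t\ge\theta:W^n_t\ge X_t-\eta\}\wedge(\theta+h).
$$
Then $\sigma\le\tau$ and $f^n\ge n\eta$ on $[\theta,\sigma)$. Since $n\eta h=2M$, the bracket above is at least $X_\sigma-\eta$. By A3 and the symmetric argument,
$$
X-\varepsilon_n\le W^n\le Y+\varepsilon_n,\qquad \varepsilon_n=\eta+m(h)\to0. \tag{3.1}
$$

While $W^n>W^p+\varepsilon_n+\varepsilon_p$, we have $W^n>X$ and $W^p<Y$. Let $\sigma$ be the first time from $\theta$ on at which this inequality fails. Then
$$
W^n_\theta\le E_\theta W^n_\sigma\le E_\theta W^p_\sigma+\varepsilon_n+\varepsilon_p\le W^p_\theta+\varepsilon_n+\varepsilon_p .
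$$
So $W^n$ converges uniformly to an RCLL process $W$ between $X$ and $Y$.

For (i), we may assume $W>X$ on $[\theta,\sigma)$; otherwise start from $(\theta+1/n)\wedge\sigma$ and use right continuity. Let
$$
\sigma_p=\inf\{t\ge\theta:W_t\le X_t+1/p\}\wedge\sigma,\qquad \bar\sigma=\lim_p\sigma_p .
$$
Uniform convergence gives $W_\theta\le E_\theta W_{\sigma_p}$. Each $W^n$ is a martingale plus a continuous process, so the identity
$$
\lim_pW_{\sigma_p}=E\big[W_{\bar\sigma}\,\big|\,\textstyle\bigvee_p\mathcal F_{\sigma_p}\big] \tag{3.2}
$$
holds for $W^n$, and hence for $W$. On the event $\{\sigma_p<\sigma\text{ for all }p\}$, the left side equals $\lim_pX_{\sigma_p}$, which is $X_{\bar\sigma}$ by A3. As $W\ge X$, this forces $W_{\bar\sigma}=X_{\bar\sigma}$ on that event. Hence $\bar\sigma=\sigma$ a.s., and (i) follows from (3.2). The proof of (ii) is symmetric.

For (iii), work on $F$ and let $\sigma$ be the first time from $\theta$ on at which $W^{\tau'}\le W^\tau$. The terminal condition gives $\sigma\le\tau$. On $[\theta,\sigma)$ we have $W^{\tau'}>X$ and $W^\tau<Y$. Therefore
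$$
W^{\tau'}_\theta\le E_\theta W^{\tau'}_\sigma\le E_\theta W^\tau_\sigma\le W^\tau_\theta .
$$
Apply this at $(\theta\vee t)\wedge\tau$ for every $t$, and use right continuity. ∎

Let $q$ run over the rationals in $[0,T)$. Modulo null sets, $\prod_q\mathcal T_q$ is a complete lattice. For $\nu=(\nu_q)$ in it, define the optional set
$$
G_i(\nu)=\bigcup_q\big\{t\in[q,\nu_q):W^{i,\nu_q}_t=X^i_t\big\},
$$
and put $\Phi_i(\nu)_q=\inf\{t\ge q:t\in G_i(\nu)\}\wedge T$.

By Lemma 3.1(iii), $G_i(\nu)$ increases with $\nu$, so $\Phi_i$ reverses the order. By Tarski's theorem, the increasing map $\Phi_2\circ\Phi_1$ has a fixed point $\nu^2$. Set $\nu^1=\Phi_1(\nu^2)$, $G_i=G_i(\nu^j)$ and
$$
\tau_i^s=\inf\{t\ge s:t\in G_i\}\wedge T .
$$
This equals $s$ if $s\in G_i$, and $T\wedge\inf_{q>s}\tau_i^q$ otherwise, so it is jointly measurable. Moreover
$$
\tau_i^t=\tau_i^s\quad\text{for }s\le t\le\tau_i^s. \tag{3.3}
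$$
Thus $\pi=(\tau_1,\tau_2)$ is a pure profile, and $\tau_i^q=\nu^i_q$.

**Lemma 3.2.** *Let $\theta\in\mathcal T_0$, $\tau=\tau_j^\theta$ and $W=W^{i,\tau}$. Almost surely, $W=X^i$ on $G_i\cap[\theta,\tau)$ and $W>X^i$ on $(\theta,\tau)\setminus G_i$.*

*Proof.* Let $F_q=\{\theta\vee q<\tau\wedge\tau_j^q\}\in\mathcal F_{\theta\vee q}$. On $F_q$ we have $\tau=\tau_j^q$ by (3.3). So Lemma 3.1(iii) gives $W=W^{i,\tau_j^q}$ on $[\theta\vee q,\tau]$ there.

If $t\in G_i\cap[\theta,\tau)$, choose $q$ as in the definition of $G_i$. Then $F_q$ occurs and $W_t=X^i_t$. Conversely, let $t\in(\theta,\tau)$ satisfy $W_t=X^i_t$, and choose $q\in(\theta,t)$. Then $F_q$ occurs and $t\in G_i$. ∎

**Lemma 3.3.** *For every $\theta\in\mathcal T_0$, the event $F=\{\tau_1^\theta=\tau_2^\theta<T\}$ is null.*

*Proof.* By (3.3) and the definition of $G_i$, if $t\in G_i$ then $\tau_j^t>t$. So on $F$ the time $\rho=\tau_1^\theta\wedge\tau_2^\theta$ lies in neither $G_1$ nor $G_2$, and both sets accumulate at $\rho$ from the right.

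Let $\sigma\in\mathcal T_0$ satisfy $\sigma\in G_1$ on $\{\sigma<T\}$. For $h>0$, put $\tau=\tau_2^\sigma$, $W=W^{1,\tau}$ and
$$
H=\{\tau<T,\ \tau\le\sigma+h\},\qquad \beta=\inf\{t\ge\sigma:W_t=Y^1_t\}\wedge\tau\wedge(\sigma+h).
$$
On $H$ we have $W_\beta=Y^1_\beta$. Lemmas 3.2 and 3.1(ii) give, on $\{\sigma<T\}$,
$$
X^1_\sigma=W_\sigma\ge E_\sigma\big[X^1_\beta+\delta1_H\big]. \tag{3.4}
$$
Hence $P(H)\le m(h)/\delta$.

By the optional section theorem there are such times $\sigma_n$ that lie in $G_1\cap(\rho,\rho+1/n)$ on a subset of $F$ of probability at least $P(F)-1/n$. Since $G_2$ accumulates at $\rho$ on $F$, the corresponding events satisfy $\liminf_nP(H_n)\ge P(F)$. So $P(F)\le m(h)/\delta$ for every $h>0$. ∎

*Proof of Theorem 2.3.* Write $J^i=J^i(\pi)$. Fix $\theta$ and $i$, and let $\tau=\tau_j^\theta$, $\rho=\tau_i^\theta\wedge\tau$ and $W=W^{i,\tau}$. By Lemmas 3.2 and 3.3 and right continuity, $W>X^i$ on $(\theta,\rho)$ and $W_\rho=R^i(\tau_1^\theta,\tau_2^\theta)$. Lemma 3.1(i) gives
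$$
X^i_\theta\le W_\theta\le J^i_\theta .
$$
This holds for both players and all $\theta$. By A4, $J^i\le Y^i$ at all stopping times.

Let $\beta=\inf\{t\ge\theta:W_t=Y^i_t\}\wedge\rho$. Then $W_\beta\ge J^i_\beta$, so Lemma 3.1(ii) and (3.3) give $W_\theta\ge E_\theta J^i_\beta=J^i_\theta$. By (3.3), every stopping time $\vartheta\in[\theta,\tau]$ leads to the same process $W$. Therefore $W_\vartheta=J^i_\vartheta$, and $W$ is a martingale on $[\vartheta,\tau_i^\vartheta\wedge\tau]$.

Now set $\vartheta_0=\theta$ and
$$
\vartheta_{2n+1}=\tau_i^{\vartheta_{2n}}\wedge\tau,\qquad \vartheta_{2n+2}=\inf\{t\ge\vartheta_{2n+1}:W_t=Y^i_t\}\wedge\tau .
$$
On the successive intervals, $W$ is alternately a martingale and a supermartingale. At those of the times $\vartheta_1,\vartheta_2,\dots$ that precede $\tau$, the RCLL process $W-X^i$ is alternately zero and at least $\delta$. So $\vartheta_n=\tau$ eventually, and $W$ is a supermartingale on $[\theta,\tau]$. For $\sigma\in\mathcal T_\theta$ we conclude that
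$$
E_\theta R^i(\sigma;\tau)\le E_\theta W_{\sigma\wedge\tau}\le W_\theta=J^i_\theta. \qquad ∎
$$

## 4. Comparison and uniqueness of equilibria

We assume A1–A3 and first collect some consequences of the definitions.

**Lemma 4.1.** *Let $\pi$ be a profile, $\theta\in\mathcal T_0$ and $\sigma\in\mathcal T_\theta$. Write $J^i=J^i(\pi)$, $\tau_i=\tau_i^\theta$, $\rho=\tau_1\wedge\tau_2$ and $R^i=R^i(\tau_1,\tau_2)$.*

*(i) $J^i_\theta=E_\theta[R^i1_{\{\rho<\sigma\}}+J^i_\sigma1_{\{\rho\ge\sigma\}}]$.*

*(ii) If $i$ plays an $\varepsilon$-best reply, then $J^i_\theta\ge X^i_\theta-\varepsilon$ and*
$$
J^i_\theta+\varepsilon\ge E_\theta\big[Y^i_{\tau_j}1_{\{\tau_j<\sigma\}}+J^i_\sigma1_{\{\tau_j\ge\sigma\}}\big]. \tag{4.1}
$$

*(iii) If in addition (2.4) holds, then $E_\theta[(J^i_\rho-X^i_\rho)^+1_{\{i\text{ stops}\}}]\le(2+2M)\varepsilon$.*

*(iv) If $\pi$ is an $\varepsilon$-SPE, then $P_\theta(\tau_1=\tau_2<T)\le\varepsilon/\delta$.*

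*The time $\sigma$ may be randomized, independently of both players' devices in (i) and of player $j$'s device in (ii).*

*Proof.* (i) By (2.2), integrating $R^i1_{\{\rho\ge\sigma\}}$ over the devices gives $\ell(\tau_1\ge\sigma)\ell(\tau_2\ge\sigma)\Pi^i_\sigma$. The first two factors are $\mathcal F_\sigma$-measurable, so we may replace $\Pi^i_\sigma$ by $J^i_\sigma$.

(ii) Apply (2.3) to the deviations $\theta$ and $\tau_i^\sigma$, and compute as in (i). For randomized $\sigma$, fix its device and then integrate.

(iii) Take $\sigma=\tau_i$ in (4.1) and subtract $J^i_\theta=E_\theta R^i$. This gives
$$
E_\theta\big[(J^i_{\tau_i}-R^i)1_{\{\tau_j\ge\tau_i\}}\big]\le\varepsilon .
$$
The integrand equals $J^i_\rho-X^i_\rho\ge-\varepsilon$ if $i$ stops. It vanishes if $\tau_1=\tau_2=T$. It is at least $-2M$ on the remaining ties, which have conditional probability at most $\varepsilon$.

(iv) Let the player $i$ with priority deviate to $(\tau_i+1/n)\wedge T$. As $n\to\infty$, his reward increases by at least $\delta$ on ties before $T$, and is unchanged elsewhere. ∎

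Now let $\pi^1,\pi^2$ be as in Theorem 2.5, and put
$$
V^k=J^k(\pi^k),\qquad u^k=(V^k-X^k)^+,\qquad D^k=J^k(\pi^l)-V^k,
$$
$$
e(t)=\max_k\sup_{\theta\in\mathcal T_t}\|(D^k_\theta)^+\|_\infty .
$$
Then $e(T)=0$ and $e\le2M$. We must show that $e(0)\le C\varepsilon$. Condition (2.6) for $\pi^k$ gives, at all stopping times,
$$
Y^k-V^k\le Ku^l+K(D^l)^++\varepsilon. \tag{4.2}
$$

Fix $t\le T$ and $h>0$, and let $s=(t-h)^+$. For a stopping time $\theta\in[s,t]$ we use the following notation.

* $\rho^l_\theta$ is the time at which the play of $\pi^l$ from $\theta$ ends.
* $F^l_\theta$ is the event that player $l$ stops in this play and $\rho^l_\theta<t$.

Below, $C$ denotes constants that depend only on $K$, $M$ and $\delta$.

The first estimate shows that $k$ can prefer $\pi^l$ only because of moments at which $l$ stops in $\pi^l$.

**Lemma 4.2.** *For every stopping time $\theta\in[s,t]$, with $\rho=\rho^l_\theta$,*
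$$
D^k_\theta\le C\varepsilon+e(t)+K\,E_\theta\big[(D^l_\rho)^+1_{F^l_\theta}\big]. \tag{4.3}
$$

*Proof.* Let $R^k$ be $k$'s reward in the play of $\pi^l$ from $\theta$. Let $\nu$ be $l$'s plan at $\theta$ in the other profile $\pi^k$, drawn with an independent device. Consider the partition
$$
\Omega_1=\{\rho\le\nu,\ \rho<t\},\qquad\Omega_2=\{\nu<\rho\wedge t\},\qquad\Omega_3=\{\rho\wedge\nu\ge t\}.
$$
Inequality (4.1) for $\pi^k$, with $\sigma=\rho\wedge t$, reads
$$
V^k_\theta+\varepsilon\ge E_\theta\big[V^k_\rho1_{\Omega_1}+Y^k_\nu1_{\Omega_2}+V^k_t1_{\Omega_3}\big]. \tag{4.4}
$$

Next apply Lemma 4.1(i) to $\pi^l$ with $\sigma=(\nu+1/n)\wedge t$. On $\{\nu<t\}$, use (2.5) to bound $J^k_\sigma(\pi^l)$ by $Y^k_\sigma+\varepsilon$. Letting $n\to\infty$ gives
$$
J^k_\theta(\pi^l)-\varepsilon\le E_\theta\big[R^k1_{\Omega_1}+Y^k_\nu1_{\Omega_2}+J^k_t(\pi^l)1_{\Omega_3}\big]. \tag{4.5}
$$

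Subtract (4.4) from (4.5). The terms on $\Omega_2$ cancel, and the difference on $\Omega_3$ is at most $e(t)$. On $\Omega_1$ there are two cases.

* If $k$ stops, then $R^k-V^k_\rho=X^k_\rho-V^k_\rho\le\varepsilon$.
* If $l$ stops, then $F^l_\theta$ occurs and $R^k-V^k_\rho=Y^k_\rho-V^k_\rho$ is bounded by (4.2).

Finally, $E_\theta[u^l_\rho1_{F^l_\theta}]\le C\varepsilon$ by Lemma 4.1(iii). ∎

The second estimate shows that, if $k$ is nearly willing to stop in $\pi^k$, then $l$ is unlikely to stop soon in $\pi^l$.

**Lemma 4.3.** *Suppose that $Ke(t)+\varepsilon\le\delta/2$. Then, for every stopping time $\theta\in[s,t]$,*
$$
P_\theta(F^l_\theta)\le C\big(u^k_\theta+m(h)+\varepsilon\big).
$$

*Proof.* Let $Z^k=u^k_t\wedge\delta$. Since $Y^k_t-V^k_t\ge\delta-u^k_t$, inequality (4.2) gives $u^k_t+Ku^l_t\ge\delta/2$. Hence
$$
Z^1+Z^2\ge\delta/(2K). \tag{4.6}
$$
With $\nu$ as in the previous proof, Lemma 4.1(ii) for $\sigma=t$ and A2 give
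$$
V^k_\theta+2\varepsilon\ge E_\theta\big[X^k_{\nu\wedge t}+Z^k\big]. \tag{4.7}
$$
By A3,
$$
E_\theta Z^k\le u^k_\theta+m(h)+2\varepsilon .
$$
This holds for both players and all stopping times in $[s,t]$. Use it for player $l$ at $\rho\wedge t$, where $\rho=\rho^l_\theta$. For fixed values of the devices, $F^l_\theta\in\mathcal F_{\rho\wedge t}$. With Lemma 4.1(iii) we obtain
$$
E_\theta[Z^l1_{F^l_\theta}]\le E_\theta[u^l_\rho1_{F^l_\theta}]+m(h)+2\varepsilon\le m(h)+C\varepsilon .
$$
The claim follows, because (4.6) implies
$$
\frac{\delta}{2K}P_\theta(F^l_\theta)\le E_\theta Z^k+E_\theta[Z^l1_{F^l_\theta}]. \tag{4.8}
$$
∎

*Proof of Theorem 2.5.* Suppose first that $Ke(t)+\varepsilon\le\delta/2$. Exchange $k$ and $l$ in the two lemmas, and use $e(s)\le2M$. For all stopping times $\theta\in[s,t]$,
$$
\begin{aligned}
(D^l_\theta)^+&\le C\varepsilon+e(t)+Ke(s)P_\theta(F^k_\theta)\\
&\le C(\varepsilon+u^l_\theta)+e(t)+Cm(h)e(s).
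\end{aligned}
$$
Apply this bound at $\rho^l_\theta\wedge t$ and insert it in (4.3). By Lemma 4.1(iii), the term containing $u^l$ contributes at most $C\varepsilon$. Taking the supremum over $\theta$ and $k$ gives
$$
e(s)\le C\varepsilon+(1+K)e(t)+C_0\,m(h)\,e(s),
$$
where $C_0$ depends only on $K,M,\delta$. Choose $h$ with $C_0m(h)\le1/2$. Then
$$
e(s)\le C(\varepsilon+e(t)).
$$
If instead $Ke(t)+\varepsilon>\delta/2$, the last inequality follows directly from $e(s)\le2M$. Starting from $e(T)=0$, we reach time $0$ in $\lceil T/h\rceil$ steps. ∎

We now turn comparison into uniqueness, by the classical argument that a monotone function has only countably many jumps.

Write $\gamma\prec\gamma'$ if $\gamma_1<\gamma_1'$ and $\gamma_2>\gamma_2'$. Call a subset of $(0,\infty)^2$ *thin* if it is a countable union of sets, each containing no pair $\gamma\prec\gamma'$. On each such piece, $\gamma_1-\gamma_2$ is a $1$-Lipschitz function of $\gamma_1+\gamma_2$. So a thin set lies in countably many Lipschitz curves, and it has Lebesgue measure zero.

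**Lemma 4.4.** *For $\gamma\in(0,\infty)^2$ and $\varepsilon\ge0$, let $\mathcal P_\varepsilon(\gamma)$ be a nonempty bounded subset of $L^\infty$ that increases with $\varepsilon$. Suppose that for each pair $\gamma\prec\gamma'$ there is a constant $C$ such that*
$$
p\le p'+C\varepsilon\qquad\text{for all }\varepsilon\ge0,\ p\in\mathcal P_\varepsilon(\gamma),\ p'\in\mathcal P_\varepsilon(\gamma').
$$
*Then, for $\gamma$ outside a thin set, $\mathcal P_0(\gamma)$ has exactly one element. Every sequence $p_n\in\mathcal P_{\varepsilon_n}(\gamma)$ with $\varepsilon_n\to0$ converges to it a.s.*

*Proof.* Let $\overline p(\gamma)=\lim_n\operatorname{ess\,sup}\mathcal P_{1/n}(\gamma)$ and $\underline p(\gamma)=\lim_n\operatorname{ess\,inf}\mathcal P_{1/n}(\gamma)$. If $\gamma\prec\gamma'$, then $\overline p(\gamma)\le\underline p(\gamma')$. So, for each rational $x$, the set
$$
\{\gamma:E\underline p(\gamma)<x<E\overline p(\gamma)\}
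$$
contains no pair $\gamma\prec\gamma'$. Outside the union of these sets, $\underline p(\gamma)=\overline p(\gamma)$ a.s. ∎

Our first application is to games of the type studied in [1, 3, 7].

**Theorem 4.5.** *Assume A1–A3 and the following.*

* *The $Y^i$ are supermartingales.*
* *$X^i_t+\kappa t$ and $Y^i_t+\kappa t$ are submartingales for some constant $\kappa\ge0$.*
* *$(\xi^1,\xi^2)=\lambda(X^1_T,Y^2_T)+(1-\lambda)(Y^1_T,X^2_T)$ for some $\lambda\in[0,1]$.*

*Let player $i$ also pay a cost $c_i>0$ per unit of time until the game ends. Then a pure SPE exists. For each $\theta\in\mathcal T_0$ there is a thin set of costs $(c_1,c_2)$ outside which all SPE have the same payoffs at $\theta$, and the payoffs of any sequence of $\varepsilon_n$-SPE with $\varepsilon_n\to0$ converge to them a.s.*

The terminal convention of [9] is $\lambda=1$.

*Proof.* The game with costs satisfies A1–A4, which gives existence.

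Consider a play from $\theta$. Let $w^i$ be its conditional payoff without costs, and $d$ its conditional expected duration. Let $p^k$ be the conditional probability that $k$ stops, where reaching $T$ counts for player 1 with weight $\lambda$ and for player 2 with weight $1-\lambda$. Optional sampling gives
$$
X^l_\theta-\kappa d+\delta p^k\le w^l\le Y^l_\theta,\qquad Y^k_\theta-w^k\le\kappa d+2Mp^k. \tag{4.9}
$$

Let $c\prec c'$, and let $\pi,\pi'$ be $\varepsilon$-SPE for $c,c'$. We compare them in the game with costs $(c_1,c_2')$. There, player 2's surplus under $\pi$ over stopping at once is $z=w^2-c_2'd-X^2_\theta$. Lemma 4.1(ii) for the costs $c$, and (4.9), give
$$
z\ge(c_2-c_2')d-\varepsilon,\qquad z\ge\delta p^1-(\kappa+c_2')d .
$$
So $d+p^1\le C(z^++\varepsilon)$, where $C$ now depends also on $c,c',\kappa$. By (4.9) and Lemma 4.1(iv), $\pi$ is $(K,C\varepsilon)$-favourable to player 1, for some $K$ independent of $\pi$ and $\varepsilon$. Symmetrically, $\pi'$ is favourable to player 2.

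The payoff of a fixed profile decreases with the player's own cost. So Theorem 2.5 gives the hypothesis of Lemma 4.4 for $-J^1_\theta$ and for $J^2_\theta$. ∎

## 5. Application to game contingent claims

Player 1 is the seller of a game option. Player 2 is the buyer, and she has priority. The seller pays the discounted amount
$$
\Gamma(t_1,t_2)=L_{t_2}1_{\{t_2\le t_1,\ t_2<T\}}+U_{t_1}1_{\{t_1<t_2\}}+\xi1_{\{t_1=t_2=T\}} .
$$

**B.** $L$ and $U$ are adapted, RCLL, bounded by $M$, and satisfy (2.1). Moreover $U-L\ge\delta>0$, and $\xi$ is $\mathcal F_T$-measurable with $L_T\le\xi\le U_T$.

We consider two models, both indexed by $\gamma=(\gamma_1,\gamma_2)\in(0,\infty)^2$. For a profile $\pi$, write $\Gamma=\Gamma(\tau_1^\theta,\tau_2^\theta)$.

**Model I: expected utility [9].** Agent $i$ has a $C^2$ utility $\varphi_i=\varphi_{i,\gamma_i}$ on $[-M,M]$ with $\varphi_i'>0$. At every point, $-\varphi_i''/\varphi_i'$ is nonnegative and strictly increasing in $\gamma_i$. Exponential utilities qualify, as do power utilities with initial wealth above $M$.

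The rewards are $R^1=\varphi_1(-\Gamma)$ and $R^2=\varphi_2(\Gamma)$, and mixed strategies are allowed. The seller's and buyer's prices are
$$
a_\theta(\pi,\gamma_1)=-\varphi_1^{-1}\big(E_\theta\varphi_1(-\Gamma)\big),\qquad b_\theta(\pi,\gamma_2)=\varphi_2^{-1}\big(E_\theta\varphi_2(\Gamma)\big).
$$

**Model II: exponential utility with hedging [12, 14].** The agents have absolute risk aversions $\gamma_1,\gamma_2$ and no random endowments, and they use pure stopping strategies. They trade a locally bounded semimartingale $S$ that has an equivalent local martingale measure of finite entropy. All local martingales are continuous, and so are $L$ and $U$. In this model $P$ denotes the minimal entropy martingale measure, and B is assumed under it.

We use the following result of Mania and Schweizer [17, Theorem 13]. For bounded $\mathcal F_T$-measurable $H$ and real $g\ne0$, the equation
$$
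dy=\tfrac g2\,d\langle N\rangle+\psi\,dS+dN,\qquad y_T=H, \tag{5.1}
$$
with $N$ a martingale orthogonal to $S$, has a unique bounded solution $y=\mathcal E^g(H)$. Both $\int\psi\,dS$ and $N$ are BMO martingales. For $g>0$, $\mathcal E^g(H)$ is the indifference value of receiving $H$ for an agent with risk aversion $g$, and $\mathcal E^{-g}(H)=-\mathcal E^g(-H)$.

By [12, Proposition 3.1], the operators $\mathcal E^g_\theta$ are monotone, local, time consistent and continuous under bounded a.s. convergence. They vanish at $0$ and commute with the addition of bounded $\mathcal F_\theta$-measurable variables.

As in [12, Proposition 3.4], the game has rewards $R^1=-\Gamma$ and $R^2=\Gamma$. Player $i$ uses $\mathcal E^{\gamma_i}_\theta$ in place of $E_\theta$ in $J^i_\theta$, in (2.3) and in A4. The prices are
$$
a_\theta(\pi,\gamma_1)=\mathcal E^{-\gamma_1}_\theta(\Gamma),\qquad b_\theta(\pi,\gamma_2)=\mathcal E^{\gamma_2}_\theta(\Gamma).
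$$

**Theorem 5.1.** *Assume B, and consider Model I or Model II.*

*(i) For every $\gamma$ there is a pure SPE.*

*(ii) If $\gamma\prec\gamma'$, there is a constant $C$ with the following property. For every $\varepsilon\ge0$, every $\varepsilon$-SPE $\pi$ for $\gamma$, every $\varepsilon$-SPE $\pi'$ for $\gamma'$, and every $\theta\in\mathcal T_0$,*
$$
a_\theta(\pi,\gamma_1)\le a_\theta(\pi',\gamma_1')+C\varepsilon,\qquad b_\theta(\pi,\gamma_2)\le b_\theta(\pi',\gamma_2')+C\varepsilon .
$$

*(iii) For each $\theta\in\mathcal T_0$ there is a thin set $\Sigma$ such that, for $\gamma\notin\Sigma$, all SPE give the same pair of prices at $\theta$. This pair is the a.s. limit of the prices of any sequence of $\varepsilon_n$-SPE with $\varepsilon_n\to0$. In particular, it is the limit along any sequence of Bermudan SPE with mesh tending to zero.*

Countable unions of thin sets are thin, so one set $\Sigma$ serves all rational dates.

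The link with the comparison principle is that a change of risk aversion moves a price by at least a fixed fraction of the whole bid–ask spread.

**Lemma 5.2.** *Let $\gamma\prec\gamma'$. There is $K\ge1$ such that, for every profile and every $\theta$, its prices $a,b$ under $\gamma$ and $a',b'$ under $\gamma'$ satisfy*
$$
b\le b'\le a\le a',\qquad a'-b\le K\min(b'-b,\ a'-a). \tag{5.2}
$$

*Proof in Model I.* We use a quantitative form of Pratt's comparison [18]. Let $f,g$ be $C^2$ functions on $[-M,M]$ with positive derivatives and $f''/f'\le g''/g'$. For a law $\mu$ on this interval, put $c_f=f^{-1}(\int f\,d\mu)$, and define $c_g$ likewise. Let $c=c_f$ and
$$
\Psi(x)=\frac{g(x)-g(c)}{g'(c)}-\frac{f(x)-f(c)}{f'(c)} .
$$
Then $\Psi(c)=0$ and
$$
\Psi'(x)=\exp\int_c^x\frac{g''}{g'}-\exp\int_c^x\frac{f''}{f'} .
$$
So $0\le\Psi(x)\le C(x-c)^2$. If $f''/f'<g''/g'$ everywhere, then also $\Psi(x)\ge(x-c)^2/C$.

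Now $\int\Psi\,d\mu=(g(c_g)-g(c_f))/g'(c)$ is comparable to $c_g-c_f$. Since $f$ is bi-Lipschitz, $\int(x-c)^2d\mu$ is comparable to $\operatorname{Var}_\mu(f)$, and hence to the variance of $\mu$. None of the constants depends on $\mu$.

Apply this to the conditional law of $\Gamma$ and to the four functions
$$
\varphi_{2,\gamma_2}(x),\qquad\varphi_{2,\gamma_2'}(x),\qquad-\varphi_{1,\gamma_1}(-x),\qquad-\varphi_{1,\gamma_1'}(-x).
$$
Their ratios $f''/f'$ increase in this order, strictly at the first and last steps. So the prices are ordered as claimed. The spread $a'-b$ is at most a multiple of the variance, while $b'-b$ and $a'-a$ are at least a positive multiple of it.

*Proof in Model II.* For nonzero $g<g'$, let $(y,N)$ and $(y',N')$ solve (5.1) with $H=\Gamma$. The process $\Delta=y-y'$ is bounded by $2M$ and vanishes at $T$. Its drift is $-dA$, where
$$
A=\tfrac{g'}2\langle N'\rangle-\tfrac g2\langle N\rangle .
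$$
By orthogonality, $d\langle N'-N\rangle\le d\langle\Delta\rangle$. Put $\kappa=(g'-g)/4$ and expand $\langle N'\rangle$ around $N$. The Kunita–Watanabe inequality gives $\lambda=\lambda(g,g')>0$ with
$$
\kappa\,d\langle N\rangle-\tfrac\lambda2d\langle\Delta\rangle\le dA\le3\kappa\,d\langle N\rangle+\tfrac\lambda2d\langle\Delta\rangle .
$$
Let $v=E_\theta[\langle N\rangle_T-\langle N\rangle_\theta]$. Itô's formula for $e^{\mp\lambda\Delta}$ yields
$$
\kappa e^{-2\lambda M}v\le\frac{1-e^{-\lambda\Delta_\theta}}\lambda\le\Delta_\theta\le\frac{e^{\lambda\Delta_\theta}-1}\lambda\le3\kappa e^{2\lambda M}v .
$$
Expanding around $N'$ gives the same kind of bounds with $N'$ in place of $N$. Apply this to all pairs from $-\gamma_1'<-\gamma_1<\gamma_2'<\gamma_2$. The four prices are ordered as claimed, and their six differences are comparable to each other. ∎

**Lemma 5.3.** *Theorems 2.3 and 2.5 hold in Model II, the latter without condition (2.4) and with a constant that also depends on $\gamma$. Lemma 2.6 holds with error $Cm(h)^\alpha$ for some $\alpha>0$.*

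*Proof.* Let $H,H'$ be bounded by $3M$, and let $N,N'$ be their martingales in (5.1) for the same $g$. By Girsanov's theorem,
$$
\mathcal E^g_\theta(H)-\mathcal E^g_\theta(H')=E^Q_\theta[H-H'], \tag{5.3}
$$
where the density of $Q$ is the stochastic exponential of $-\frac g2(N+N')$. Equation (5.1) gives $\frac{|g|}2E_\theta[\langle N\rangle_T-\langle N\rangle_\theta]\le6M$, so the BMO norms are bounded uniformly in $H,H'$.

The exponential of a continuous BMO martingale satisfies a reverse Hölder inequality and a Muckenhoupt inequality, with constants controlled by the BMO norm [11, Theorems 2.4 and 3.1]. By Hölder's inequality there are $C$ and $\alpha\in(0,1]$ such that, for all these $Q$ and all $0\le Z\le1$,
$$
E^Q_\theta Z\le C(E_\theta Z)^\alpha,\qquad E_\theta Z\le C(E^Q_\theta Z)^\alpha. \tag{5.4}
$$

*Existence.* Except at three points, the proofs of Lemma 2.6 and Section 3 use only the properties of $\mathcal E^g$ listed after (5.1) and the right continuity of $t\mapsto\mathcal E^g_t(H)$. Sub- and supermartingales are now understood with respect to $\mathcal E^g$. The three points are these.

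1. In Lemma 2.6 and in (3.1), the error $m(h)$ becomes $Cm(h)^\alpha$, by (5.3) and (5.4).
2. Identity (3.2) is not needed. The processes $W^n$, $W$, $X$ and $Y$ are continuous, so $\sigma_p\uparrow\sigma$ and $W_{\sigma_p}\to W_\sigma$ pathwise.
3. Inequality (3.4) and (5.3) give $\delta Q_\sigma(H)\le E^Q_\sigma|X^1_\beta-X^1_\sigma|$. By (5.4), $P(H)\le Cm(h)^{\alpha^2}$, which still tends to zero with $h$.

*Comparison.* Lemma 4.1(i) and (ii) follow from locality and time consistency. Hence (4.4), (4.5) and (4.7) hold with $\mathcal E^{\gamma_k}_\theta$. Write $\rho=\rho^l_\theta$. Since strategies are pure, $u^l_\rho=0$ on $F^l_\theta$, and this replaces Lemma 4.1(iii). Subtracting (4.4) from (4.5) by means of (5.3) gives, for some $Q$,
$$
D^k_\theta\le4\varepsilon+e(t)+KE^Q_\theta\big[(D^l_\rho)^+1_{F^l_\theta}\big]. \tag{5.5}
$$

Suppose that $Ke(t)+\varepsilon\le\delta/2$, and let $\eta=(\varepsilon+m(h)^\alpha)^\alpha$. By (4.7), (5.3) and (5.4), $E_\theta Z^k\le C\eta$ on $\{u^k_\theta=0\}$. Used for player $l$ at $\rho\wedge t$, this also gives $E_\theta[Z^l1_{F^l_\theta}]\le C\eta$. So (4.8) gives $P_\theta(F^l_\theta)\le C\eta$ on $\{u^k_\theta=0\}$. Exchanging the players, we deduce from (5.5) and (5.4) that
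$$
D^l_\theta\le4\varepsilon+e(t)+C\eta^\alpha e(s)\qquad\text{on }\{u^l_\theta=0\}.
$$
Use this at $\rho\wedge t$ in (5.5). We obtain
$$
e(s)\le C(\varepsilon+e(t))+C\eta^\alpha e(s).
$$
Choose $h$ and $\varepsilon_0>0$ so that $C\eta^\alpha\le1/2$ whenever $\varepsilon\le\varepsilon_0$. For such $\varepsilon$ the proof ends as before. For $\varepsilon>\varepsilon_0$ the conclusion follows from $e\le2M$. ∎

*Proof of Theorem 5.1.* In both models, $J^1$ is a decreasing bi-Lipschitz function of $a$, which takes $U,L$ to $X^1,Y^1$. Likewise $J^2$ is an increasing bi-Lipschitz function of $b$, which takes $L,U$ to $X^2,Y^2$. So B implies A1–A3.

By (5.2), $b\le a$ for every play. Hence $a\le U$ and $b\ge L$ together imply $a\ge L$ and $b\le U$. This is A4, so (i) follows from Theorem 2.3 and Lemma 5.3.

For (ii), we compare $\pi$ and $\pi'$ in the game with parameters $(\gamma_1,\gamma_2')$. In the notation of Lemma 5.2, the prices in this game are $a$ and $b'$.

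Along $\pi$, Lemma 4.1(ii) gives $a\le U+C\varepsilon$ and $b\ge L-C\varepsilon$. By (5.2), $b'\le U+C\varepsilon$ and
$$
a-L\le(b-L)+K(b'-b)=K(b'-L)-(K-1)(b-L)\le K(b'-L)+C\varepsilon .
$$
Up to constants, these are (2.5) and (2.6) for $k=1$. The seller has the same preferences as under $\gamma$, so he plays an $\varepsilon$-best reply. In Model I, (2.4) follows from Lemma 4.1(iv). Thus $\pi$ is $(K',C\varepsilon)$-favourable to the seller, with $K'$ and $C$ independent of $\pi$ and $\varepsilon$.

Along $\pi'$ we have $a'\le U+C\varepsilon$ and $b'\ge L-C\varepsilon$. So $a\ge L-C\varepsilon$ and
$$
U-b'\le(U-a')+K(a'-a)\le K(U-a)+C\varepsilon .
$$
Thus $\pi'$ is favourable to the buyer. The comparison principle and (5.2) now give
$$
a_\theta(\pi,\gamma_1)\le a_\theta(\pi',\gamma_1)+C\varepsilon\le a_\theta(\pi',\gamma_1')+C\varepsilon,
$$
$$
b_\theta(\pi,\gamma_2)\le b_\theta(\pi,\gamma_2')\le b_\theta(\pi',\gamma_2')+C\varepsilon .
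$$

For (iii), apply Lemma 4.4 to each of the two prices. The Bermudan statement follows from Lemmas 2.6 and 5.3. ∎

We end with four examples in Model I, with $T=1$ and $\varphi_i(x)=-e^{-\gamma_ix}$. Let $B$ be a Brownian motion started at $0$, and let $\zeta$ be its exit time from $(-1,1)$.

**Example 5.4 (Subgame perfection is needed).** Let $x_t=B_{t\wedge\zeta}$, $L=x-\frac14$, $U=x+\frac14$ and $\xi=x_1$. Then B holds. The process
$$
Z_t=L_t+\tfrac14(x_t^2+t\wedge\zeta)
$$
satisfies $Z\ge L$, $Z_1\ge\xi$ and $Z_0=L_0$. Before $\zeta$ it has drift $\frac12$ and volatility at least $\frac12$. So $\varphi_2(Z)$ is a supermartingale if $\gamma_2\ge4$.

It follows that immediate exercise, against a seller who never cancels, is a Nash equilibrium with both prices equal to $-\frac14$. Symmetrically, if $\gamma_1\ge4$, immediate cancellation gives a Nash equilibrium with prices $\frac14$. Nash prices are therefore nonunique on all of $[4,\infty)^2$. The iteration of [9] starts with a best reply to $T$, so it selects immediate stopping by whichever agent replies first.

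**Example 5.5 (The penalty must be bounded below).** Let
$$
\xi=\sin B_1,\qquad L_t=-\log E_te^{-\xi},\qquad U_t=\log E_te^{\xi}.
$$
All of B holds, except that $U-L$, which is positive on $[0,1)$, tends to zero at maturity. For $\gamma_1,\gamma_2\ge1$, both $\varphi_1(-U)$ and $\varphi_2(L)$ are supermartingales. So, for either choice of agent, it is an SPE for that agent to stop at once in every subgame while the other never stops. The two initial prices are $L_0<U_0$.

**Example 5.6 (Path continuity cannot replace (2.1)).** Use the contract of Example 5.4 with $x_t=B_{(t/(1-t))\wedge\zeta}$ and $x_1=B_\zeta$, in the time-changed filtration. The payoffs are bounded and continuous, and $U-L=\frac12$.

Let $\gamma_2\ge8$. Against a seller who never cancels, the buyer's value is the least concave majorant of the function equal to $\varphi_2(x-\frac14)$ on $(-1,1)$ and to $\varphi_2(\pm1)$ at $\pm1$. She exercises on $[-1+w_-,1-w_+]$, where the tangency conditions are
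$$
1+\gamma_2w_-=e^{\gamma_2(w_--1/4)},\qquad1-\gamma_2w_+=e^{-\gamma_2(w_++1/4)} .
$$
These give $w_-\le\frac12$ and $w_+\le\frac18$. From any state $x$, the resulting payment is surely at most $x+\frac14$, so the seller never gains by cancelling. This is an SPE with initial prices $-\frac14$. For $\gamma_1\ge8$, its mirror image is an SPE with initial prices $\frac14$.

**Example 5.7 (Exceptional curves occur).** Let $\xi=\pm1$ be a fair coin revealed at time $1$, with no earlier information. Let $L_t=-(1+t)/2$ and $U=2$. Then B holds.

Choose $\gamma_2$ with $\gamma_2^{-1}\log\cosh\gamma_2=\frac12$. The buyer is indifferent at time $0$ and prefers to wait afterwards, and the seller never wants to cancel. Both choices at time $0$ give an SPE. The seller's price is $-\frac12$ in one and $\gamma_1^{-1}\log\cosh\gamma_1>0$ in the other. So, for $\theta=0$, the set $\Sigma$ contains a whole horizontal line.

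## References

[1] A. Bensoussan and A. Friedman, Nonzero-sum stochastic differential games with stopping times and free boundary problems, *Trans. Amer. Math. Soc.* 231 (1977).

[2] M. Bilodeau and A. Slivinski, Toilet cleaning and department chairing: volunteering a public service, *J. Public Econ.* 59 (1996).

[3] P. Cattiaux and J.-P. Lepeltier, Existence of a quasi-Markov Nash equilibrium for non-zero sum Markov stopping games, *Stochastics Stochastics Rep.* 30 (1990).

[4] S. Christensen and B. Schultz, On the existence of Markovian randomized equilibria in Dynkin games of war-of-attrition-type, arXiv:2406.09820.

[5] T. De Angelis, G. Ferrari and J. Moriarty, Nash equilibria of threshold type for two-player nonzero-sum games of stopping, *Ann. Appl. Probab.* 28 (2018).

[6] J.-P. Décamps, F. Gensbittel and T. Mariotti, Mixed Markov-perfect equilibria in the continuous-time war of attrition, arXiv:2407.04878.

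[7] E. Etourneau, *Résolution d'un problème de jeu de somme non nulle sur les temps d'arrêt*, thesis, Université Paris 6, 1986.

[8] G. Gieczewski, Evolving wars of attrition, working paper, Princeton University, 2023.

[9] S. Hamadène and J. Zhang, The continuous time nonzero-sum Dynkin game problem and application in game options, *SIAM J. Control Optim.* 48 (2010); arXiv:0810.5698.

[10] K. Hendricks, A. Weiss and C. Wilson, The war of attrition in continuous time with complete information, *Internat. Econom. Rev.* 29 (1988).

[11] N. Kazamaki, *Continuous Exponential Martingales and BMO*, Lecture Notes in Math. 1579, Springer, 1994.

[12] K. Kentia and C. Kühn, Nash equilibria for game contingent claims with utility-based hedging, *SIAM J. Control Optim.* 56 (2018); arXiv:1707.09351.

[13] Y. Kifer, Game options, *Finance Stoch.* 4 (2000).

[14] C. Kühn, Game contingent claims in complete and incomplete markets, *J. Math. Econom.* 40 (2004).

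[15] R. Laraki and E. Solan, Equilibrium in two-player non-zero-sum Dynkin games in continuous time, *Stochastics* 85 (2013).

[16] J.-P. Lepeltier and M. A. Maingueneau, Le jeu de Dynkin en théorie générale sans l'hypothèse de Mokobodski, *Stochastics* 13 (1984).

[17] M. Mania and M. Schweizer, Dynamic exponential utility indifference valuation, *Ann. Appl. Probab.* 15 (2005).

[18] J. W. Pratt, Risk aversion in the small and in the large, *Econometrica* 32 (1964).

[19] F. Riedel and J.-H. Steg, Subgame-perfect equilibria in stochastic timing games, *J. Math. Econom.* 72 (2017).

[20] Ł. Stettner, On a general zero-sum stochastic game with optimal stopping, *Probab. Math. Statist.* 3 (1982).
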